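# The Number of Precedence Constraints Needed for a Circular Slope

Claude

*Autonomous unpublished manuscript*

**Abstract**

In open pit mine scheduling, a block may be extracted only when every block in a circular cone above it has been extracted. The precedence constraints that express this rule make up most of the linear program solved by the Bienstock–Zuckerberg algorithm, and they normally express it only approximately. We ask how many are needed to express it exactly, for a conical pit of $n$ blocks on a regular grid.

For a 45° slope the answer is $\Theta(n^{4/3})$ if every constraint joins two blocks. Suppose that auxiliary jobs of zero cost are allowed, with at most $d$ constraints in any chain from one block to the next. For every fixed $d$ we show that the answer at 45° is then $n^{1+1/(3\lceil d/2\rceil)}$, up to logarithmic factors. With no bound on $d$, it is $\Omega(n\log n)$.

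We then construct, for every fixed slope angle, an exact formulation with auxiliary jobs and only $n^{1+o(1)}$ precedence constraints. Its lagrangian is still a maximum closure problem. The bounds are asymptotic, and we do not claim that the construction is practical.

## 1 Introduction

### 1.1 Background

#### 1.1.1 Problem Definition

Blocks are points of $\mathbb Z^3$. A slope $\sigma>0$ defines the cone

$$K_\sigma=\{(x,y,z): z\ge\sigma\sqrt{x^2+y^2}\}.$$

We write $u\preceq v$ if $v-u\in K_\sigma$, meaning that $v$ must be extracted no later than $u$. The pit of depth $N$ is the set $B_N$ of integer points of $K_\sigma$ with $z\le N$. It has $n=\Theta(N^3)$ blocks. Throughout, $N$ is large and constants may depend on $\sigma$.

**Definition 1 : Precedence Model.**
*A precedence model for a finite set $B$ of blocks is a directed graph whose node set contains $B$, in which a block $v$ is reachable from a block $u$ exactly when $u\preceq v$. Nodes outside $B$ are auxiliary. The size of the model is its number of arcs. Its depth is the largest number of arcs in a simple path that joins two blocks and has only auxiliary interior nodes.*

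#### 1.1.2 The Scheduling Problem

Bienstock and Zuckerberg [BZ15] solve the scheduling LP by dualizing its few side constraints, which leaves a maximum closure problem at each iteration (see also [MEGMQR18]). The size of that problem is governed by the precedences, of which they report up to four billion. They point out, with the 45° slope as their example, that five arcs per block produce a square cone, and that a good approximation to a circular one often takes twenty or more. The figure given in [WBGRT15] is thirty or more. Our question is how far this part of their formulation can be improved without losing the closure structure.

#### 1.1.3 Previous Work

Without auxiliary nodes, the smallest model is the transitive reduction [AGU72]. The minimum search patterns of mine planning [CG88] are built on this principle. Generators for the integer points of the 45° cone are studied in [DMXZ24].

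Graphs that represent a relation by reachability are known as rectifier networks [JS13]. The usual geometric construction covers the relation by complete bipartite graphs, and has depth two. For semialgebraic relations in $\mathbb R^3$ it gives size $O(n^{3/2+\epsilon})$ [D19]. We know of no earlier exact model of the circular slope that is asymptotically smaller than the transitive reduction.

Our constructions let distant parts of the cone share one subgraph. Related kinds of sharing appear in extended formulations of low-dimensional polytopes [KSZ22], following Shitov, and in examples for parametric shortest paths [C83, MS01]. The registers of Section 5 store data on top of memory that is already in use, in the spirit of catalytic computation [BCKLS14]. That section also uses Williams' simulation of time by space [W25].

### 1.2 Overview

We prove three results.

1. At 45°, a model of depth at most $d$ has size $\Omega(n^{1+1/(3\lceil d/2\rceil)})$, and every model has size $\Omega(n\log n)$ (Theorem 7). In particular, depth two gains nothing over the transitive reduction.
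2. At 45°, the first of these bounds is attained up to logarithmic factors for every fixed $d$ (Theorem 10). Depth three already lowers the exponent from $4/3$ to $7/6$.
3. For every fixed slope there is a model of size $n\exp(O((\log n)^{5/6}))$ (Theorem 16).

Both constructions rest on one observation. Suppose that several nearly tight precedences cross one another and point in well separated directions. Then the lower end of each lies below the upper end of every other. Their paths can therefore share nodes, because a path that confuses two of them still expresses a valid precedence.

### 1.3 Roadmap

In Section 2 we relate models to the scheduling problem and make this observation precise. Section 3 proves the lower bounds. Section 4 gives the bounded depth construction, which uses the arithmetic symmetries of the 45° cone. Section 5 treats arbitrary slopes, where these symmetries are not available. Section 6 lists open questions.

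## 2 Precedence Models and Quadratics

In the scheduling problem PCPSP of [BZ15], let $Y_{j,\tau}$ be the fraction of job $j$ performed by the end of period $\tau$. An arc $(i,j)$ imposes $Y_{i,\tau}\le Y_{j,\tau}$ for every $\tau$.

**Lemma 2** *Consider an instance of PCPSP whose precedence relation is $\preceq$. Replace this relation by any precedence model, giving auxiliary jobs zero coefficients in the objective and the side constraints. The feasible schedules of the blocks are unchanged, both for the integer program and for its LP relaxation.*

**Proof:** The new constraints imply the old ones by transitivity. Conversely, given a feasible schedule and an auxiliary job $w$, let $Y_{w,\tau}$ be the maximum of $Y_{u,\tau}$ over the blocks $u$ that reach $w$, or zero if there are none. These values are nondecreasing in $\tau$, satisfy every arc, and are integer if the given values are. ■

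**Notation 3** *We identify $w=(x,y,z)$ with the quadratic*

$$w(t)=(z+\sigma x)t^2+2\sigma yt+(z-\sigma x).$$

*The associated symmetric matrix has eigenvalues $z\pm\sigma\sqrt{x^2+y^2}$. Thus $u\preceq v$ exactly when $u\le v$, where inequalities between quadratics are pointwise on $\mathbb R$. We write $\operatorname{lead}f$ for the coefficient of $t^2$.*

*(1) For $\delta>0$ let*

$$\|f\|_{\theta,\delta}=\sup_t\frac{|f(t)|}{(t-\theta)^2+\delta^2}.$$

*This is within an absolute constant factor of the Euclidean norm of $(f(\theta)/\delta^2,\ f'(\theta)/\delta,\ \operatorname{lead}f)$. Its unit ball has volume $\Theta(\delta^3)$ in the space of coefficients.*

*(2) A quadratic $e$ is $(\theta,\delta)$-small if $|e(\theta)|\le\delta^2$, $|e'(\theta)|\le\delta$ and $|\operatorname{lead}e|\le0.01$.*

*(3) A quadratic is normalized if it has the form*

$$g=c(t-\varphi)^2+\mu,\qquad 1\le c\le1.01,\quad|\varphi|\le1,\quad0\le\mu\le2.\tag{1}$$

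Note that if $g\ge0$, $g(0)\le\operatorname{lead}g$ and $0<R\le\operatorname{lead}g\le1.01R$, then $g/R$ is normalized.

**Lemma 4** *Let $g$ be as in (1), with $|\varphi-\theta|\le\delta$ and $\mu\le2\delta^2$, and let $e$ be $(\theta,\delta)$-small. Then in the norm $\|\cdot\|_{\theta,100\delta}$,*

$$\|e\|\le\tfrac16,\qquad\|e+g-(t-\theta)^2\|\le\tfrac16,\qquad\|g\|\le2.$$

**Proof:** Let $p=(t-\theta)^2+(100\delta)^2$. The first two quadratics are bounded in absolute value by

$$5\delta^2+4\delta|t-\theta|+0.02(t-\theta)^2\le(0.0005+0.02+0.02)\,p.$$

The third bound follows from the second with $e=0$. ■

**Lemma 5** *Let $\theta^0,\dots,\theta^j$ be real numbers, $j\ge1$, with weights $\omega_i\ge\omega>0$, where $\omega_0,\omega_j\ge\frac13$. Suppose that $\|e\|_{\theta^0,100\delta}\le\frac16$ and $\|\tilde e\|_{\theta^j,100\delta}\le\frac16$. If two of the $\theta^i$ differ by at least $200\delta/\sqrt\omega$, then*

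$$\sum_i\omega_i(t-\theta^i)^2+\tilde e-e\ \ge\ 0.$$

**Proof:** The left side is at least $\frac12\sum_i\omega_i(t-\theta^i)^2-\frac13(100\delta)^2$. Two points at distance $D$ contribute at least $\omega D^2/4$ to the first term, and this is at least $(100\delta)^2$. ■

## 3 Lower Bounds at 45°

In this section and the next, $\sigma=1$. Let $U=B_{\lfloor N/2\rfloor}$, and let $G_0$ be the set of primitive integer vectors with $x^2+y^2=z^2$ and $0<z\le N/2$. We have $|U|=\Omega(n)$, and Euclid's parametrization gives $|G_0|=\Omega(N)$.

Given a model for $B_N$, fix a simple path from $u$ to $u+g$ for each $u\in U$ and $g\in G_0$. We call these paths *routes*, with *source* $u$ and *target* $u+g$. Since $g$ is primitive and spans an extreme ray of $K_1$, all interior nodes of a route are auxiliary.

**Lemma 6** *Let $w$ be any node.*

*(1) For each $g\in G_0$, at most two routes with difference $g$ contain $w$.*

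*(2) Each route containing $w$ can be charged to its source or its target, so that no block is charged more than eight times in either role.*

**Proof:** If routes from $u$ to $v$ and from $u'$ to $v'$ both contain $w$, then $u\preceq v'$ and $u'\preceq v$.

(1) If both routes have difference $g$, then $g\pm(u'-u)\in K_1$. As $g$ is extreme and primitive, $u'-u\in\{0,g,-g\}$. Three distinct sources cannot satisfy this pairwise.

(2) Take any family of routes through $w$, with $i$ distinct sources and $j$ distinct targets. Keep one route for each difference $g=(x,y,z)$, and sort these routes by the angle of the point $\zeta=(x/z,y/z)$ on the unit circle.

To a block $u$ associate the affine function $F_u(\zeta)=u_3-u_1\zeta_1-u_2\zeta_2$. Then $u\preceq v$ means that $F_u\le F_v$ on the circle. A route from $u$ to $v$ has $F_u=F_v$ at its own point $\zeta$. At that point, therefore, $F_u$ is largest among the sources and $F_v$ is smallest among the targets.

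The sequence of sources has no subsequence $u,u',u,u'$ with $u\ne u'$. Otherwise $F_u-F_{u'}$ would be nonnegative on one chord and nonpositive on a chord crossing it. It would then vanish on both chords, and hence identically. By the Davenport–Schinzel bound [DS65], the sequence consists of at most $2i-1$ constant runs. In the same way the targets form at most $2j-1$ runs.

Consecutive routes differ in source or in target, so we kept fewer than $2(i+j)$ routes. By (1) the family has fewer than $4(i+j)$. Hence in every nonempty family some source or target belongs to at most eight routes. Charge these routes to it, remove them, and repeat. ■

**Theorem 7** *Let $\sigma=1$. A model for $B_N$ of depth at most $d$ has size $\Omega(nN^{1/\lceil d/2\rceil})$, with an absolute constant. Every model for $B_N$ has size $\Omega(n\log N)$.*

**Proof:** Let $S$ be the size, $k=\lceil d/2\rceil$ and $\Delta=8S/|U|$. Every block of $U$ has an outgoing arc, so $\Delta\ge8$.

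At most $2S/\Delta=|U|/4$ nodes have total degree above $\Delta$. By Lemma 6(1), at least half of the $|U||G_0|$ routes avoid these nodes. On each such route choose a node $w$ within $k$ arcs of both ends, and charge the route as in Lemma 6(2) at $w$. From a given block, at most $(\Delta+1)^k$ nodes can be reached in at most $k$ forward steps through nodes of degree at most $\Delta$. The same holds for backward steps. Thus

$$\tfrac12|U||G_0|\le16n(\Delta+1)^k,$$

which gives the first claim.

For the second, start a uniform random walk along outgoing arcs at $u\in U$. Let $\pi(u,g)$ be the probability that it follows the route to $u+g$. These events are disjoint, because routes have no interior blocks. By convexity,

$$\sum_g\log_2\frac1{\pi(u,g)}\ge|G_0|\log_2|G_0|.$$

Sum this over $u$. By Lemma 6(1), a node of outdegree $D\ge1$ contributes at most $2|G_0|\log_2D\le2|G_0|D$ to the left side. Hence $2S\ge|U|\log_2|G_0|$. ■

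## 4 Models of Bounded Depth at 45°

Let $\mathcal M$ be the lattice of symmetric integer $2\times2$ matrices, regarded also as quadratics. Notation 3 identifies $\mathbb Z^3$ with the matrices of even trace. Let $\mathcal G$ consist of

- the matrices $ss^T$ and $2ss^T$, where $s\in\mathbb Z^2$ is primitive, and
- the matrices $ss^T+s's'^T$, where $s,s'$ is a basis of $\mathbb Z^2$.

Members of $\mathcal G$ have determinant at most one. For $\gamma\in GL_2(\mathbb Z)$, the map $f\mapsto\gamma^Tf\gamma$ preserves $\mathcal M$, $\mathcal G$ and the order. The next lemma is classical reduction theory.

**Lemma 8** *(1) Every nonzero $f\in\mathcal M$ with $f\ge0$ and even trace is a sum of members of $\mathcal G$ of even trace.*

*(2) If $p$ is a real positive definite matrix, then $O(1+\sqrt{\det p})$ members of $\mathcal G$ satisfy $g\le p$.*

**Proof:** (1) Gauss reduction makes the off-diagonal entry nonnegative and no larger than either diagonal entry. So $f$ is a nonnegative integer combination of $s_is_i^T$, $i=1,2,3$, where $s_1,s_2$ is a basis and $s_3=s_1+s_2$. Exactly one of these three matrices has even trace. The other two occur an even number of times in total, and we group their occurrences in pairs.

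(2) The condition $ss^T\le p$ places $s$ in a centered ellipse of area $\pi\sqrt{\det p}$. Such an ellipse contains $O(1+\sqrt{\det p})$ primitive vectors. The longer vector of a basis, in the norm of the ellipse, determines the shorter up to $O(1)$ choices. ■

For positive definite $p$, let $\mathcal B(p)=\{f\in\mathcal M:-p\le f\le p\}$. A *network* for $p$ is a directed graph containing two disjoint copies of $\mathcal B(p)$, called *entries* and *exits*. Entries have no incoming arcs and exits have no outgoing arcs. Exit $v$ must be reachable from entry $u$ if $v-u\in\mathcal G$, and may be reachable only if $v\ge u$.

**Lemma 9** *Fix $k\ge0$. Let $h=\sqrt{\det p}$ and $H=\max(2,h)$. There is a network for $p$ whose paths have at most $2k+1$ arcs and whose size is*

$$O\big(|\mathcal B(p)|\,H^{1/(k+1)}\log^{2k}H\big).$$

**Proof:** For $k=0$, use direct arcs and Lemma 8(2). Let $k\ge1$, $m=\lceil H^{1/(k+1)}\rceil$ and $\delta=1/m$. We write quadratics in real coordinates of determinant one in which $p=h(t^2+1)$. The group $GL_2(\mathbb Z)$ continues to act in the original coordinates.

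*Classes.* We must serve all $g\in\mathcal G$ with $g\le2p$. If both diagonal entries of $g$ are at most $m$, then $g\le2m(t^2+1)$. There are $O(m)$ such $g$, and we give them direct arcs.

For the others we may assume that $g(0)\le\operatorname{lead}g$, by repeating the construction with the two coordinates exchanged. Divide them into $O(\log H)$ classes $R\le\operatorname{lead}g\le1.01R$, where $m\le R\le2h$, and fix a class. Then $g/R$ has the form (1), and $\det g\le1$ gives $\mu\le\delta^2$.

*Cells.* A *window* is an integer $a$ with $|a|\le m$ such that $|\varphi-a\delta|\le\delta$ for some $g$ in the class. Write $\|\cdot\|_a$ for $\|\cdot\|_{a\delta,100\delta}$. A *center* is a quadratic $o$ whose coefficients of $t^2,t,1$ lie in $0.01\mathbb Z,\ \delta\mathbb Z,\ \delta^2\mathbb Z$ respectively. Define

$$U(o,a)=\{f\in\mathcal B(p):\|f/R-o+\tfrac12(t-a\delta)^2\|_a\le\tfrac16\},$$

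$$V(o,a)=\{f\in\mathcal B(p):\|f/R-o-\tfrac12(t-a\delta)^2\|_a\le\tfrac16\}.$$

Consider a pair $u,u+g$ to be served, and a window $a$ for $g$. Choosing the three coefficients of $o$ in turn, we can make $u/R-o+\frac12(t-a\delta)^2$ be $(a\delta,\delta)$-small. By Lemma 4, $u\in U(o,a)$ and $u+g\in V(o,a)$.

For a fixed window, each $f$ lies in $O(1)$ cells. Only $O((hm/R)^3)$ centers have a nonempty cell.

*Shapes.* Differences within $U(o,a)\cup V(o,a)$ lie in $\mathcal B(p_a)$, where

$$p_a=2R\big((t-a\delta)^2+(100\delta)^2\big),\qquad\sqrt{\det p_a}=200R/m\ge200.$$

Gauss reduction gives $\gamma_a\in GL_2(\mathbb Z)$ and a *shape* $p^*=\operatorname{diag}(2^i,2^j)$, with integers $i\ge j$, such that

$$p^*/6\le\gamma_a^Tp_a\gamma_a\le p^*.$$

We claim that $j\ge0$. Take a $g$ for which $a$ is a window, so that $g\le p_a$ by Lemma 4. If $j<0$, then $\gamma_a^Tg\gamma_a$ must be $\operatorname{diag}(1,0)$ or $\operatorname{diag}(2,0)$. It follows that $g\le12\cdot2^{-i}p_a$. Comparing leading coefficients gives $2^i\le24$, which contradicts $\det p^*\ge200^2$.

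Consequently $|\mathcal B(p^*)|=O((R/m)^3)$, and the class has $O(\log H)$ shapes.

*Sharing.* For each center $o$ with a nonempty cell, each shape $p^*$ and each residue modulo 300, take one copy of the network for $p^*$ given by induction. All windows $a$ with this shape and residue use this copy, as follows. If $U(o,a)$ is nonempty, fix $u_0$ in it. Join each entry $u\in U(o,a)$ to the entry $\gamma_a^T(u-u_0)\gamma_a$ of the copy. For each $v\in V(o,a)$, join the exit $\gamma_a^T(v-u_0)\gamma_a$ of the copy to the exit $v$.

Every required pair is now connected. A path that enters and leaves a copy through the same window has $v\ge u$ by induction. If it uses different windows, they differ by at least 300, and Lemma 5 with weights $\frac12,\frac12$ gives $v\ge u$.

*Size.* Each class has $O(m|\mathcal B(p)|)$ joining arcs and $O((hm/R)^3\log H)$ copies. Since $R/m=O(H^{k/(k+1)})$, each copy has size

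$$O\big((R/m)^3H^{1/(k+1)}\log^{2k-2}H\big).$$

Finally, $h^3=O(|\mathcal B(p)|)$ by the counting form of Minkowski's theorem. Summing over the classes proves the lemma. ■

**Theorem 10** *Let $\sigma=1$, fix $d\ge1$ and put $k=\lceil d/2\rceil$. The least size of a model for $B_N$ of depth at most $d$ is*

$$\Omega\big(n^{1+1/(3k)}\big)\quad\text{and}\quad O\big(n^{1+1/(3k)}\log^{2k-2}n\big).$$

**Proof:** The lower bound is Theorem 7. For the upper bound, apply Lemma 9 with parameter $k-1$ to $p=2N(t^2+1)$, noting that $B_N\subseteq\mathcal B(p)$. Delete the entries and exits that are not blocks, and identify the two copies of each block. If $u\preceq v$, then Lemma 8(1) gives a chain from $u$ to $v$ with steps in $\mathcal G$, and this chain stays in $B_N$. ■

## 5 Arbitrary Slopes

For a general slope, different windows see different lattices, so they cannot simply share a network. We will instead write a nondeterministic program that travels from $u$ to $v$, and take its states as the auxiliary nodes.

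Informally, the program locates $u$ in a sequence of thinner and thinner cells, aligned with the direction of $v-u$. It remembers the position of the cell, together with a hash that identifies $u$ within it. This takes about $N^3$ states. Remembering the direction as well would cost a further factor of about $N$, so the program guesses each digit of the direction again whenever it needs it. Lemma 5 will show that inconsistent guesses do no harm.

### 5.1 Tools and Normalization

We use two published results.

**Theorem 11** *[ER01] A positive definite integral ternary form of encoding length $s$ can be Minkowski reduced with $s\log^{O(1)}s$ bit operations.*

The algorithm is built from integer arithmetic and reductions of binary forms [S91], and runs within this bound on a multitape Turing machine. So do multiplication, division and square roots to $s$ bits [BrZ10].

Minkowski reduced bases have bounded orthogonality defect. Thus, for a rational lattice of quadratics and rational $\theta,\delta$, the algorithm provides a basis $f_1,f_2,f_3$ such that

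$$|x_i|\,\|f_i\|_{\theta,\delta}\le C\,\Big\|\sum_jx_jf_j\Big\|_{\theta,\delta}\qquad\text{for all }x\in\mathbb R^3\text{ and all }i.\tag{2}$$

Here $C$ is an absolute constant. We call this *the reduced basis*.

**Theorem 12** *[W25] A multitape Turing machine whose running time $T$ is at least its input length can be simulated, with read-only input, in work space $O(\sqrt{T\log T})$.*

We will build a model for a full $N\times N\times N$ cube. Put

$$b=\log_2N,\qquad m=2^{\lceil b^{4/5}\rceil},\qquad P=2^{\lceil b^{5/8}\rceil}.$$

Over differences of blocks, distinct values of $z^2/(x^2+y^2)$ are $\Omega(N^{-4})$ apart. We may therefore change $\sigma$ by $o(1)$, without changing the order on the cube, so that $\sigma$ is rational with $O(b)$ bits and no nonzero difference lies on the boundary of the cone.

It suffices to serve differences $g\in K_\sigma$ with first coordinate $x\ge0$, since a mirror image of the construction serves the rest. Those with $\operatorname{lead}g$ below a large constant $R_0$ receive direct arcs. The others fall into $O(b)$ classes $R\le\operatorname{lead}g\le1.01R$, with $R$ an integer and $R_0\le R\le2N$.

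Fix a class and divide all quadratics by $R$. Then $\mathbb Z^3$ becomes a lattice $\Lambda$ of covolume $\Theta(R^{-3})$. Each $g$ in the class has the form (1), with $\mu\ge N^{-O(1)}$. We repeat the construction at $O((N/R)^3)$ lattice origins, chosen so that each block has all coefficients at most $0.01$ in absolute value relative to one of them.

### 5.2 Cells, Hashes and Progressions

A *symbol* is an integer triple $s=(a,\alpha,\beta)$ with $|a|\le m$, $|\alpha|\le5m^2$ and $|\beta|\le2m$. Its *digit* is $a$. Let $\delta_k=m^{-k}$. Starting from $\theta_0=0$ and $\ell_0=0$, a sequence of symbols defines

$$\theta_k=\theta_{k-1}+a_k\delta_k,\qquad\ell_k=\ell_{k-1}+\alpha_k\delta_k^2+\beta_k\delta_k(t-\theta_{k-1}).\tag{3}$$

Write $\|\cdot\|_k$ for $\|\cdot\|_{\theta_k,100\delta_k}$. The cells at *level* $k$ are

$$U_k=\{f\in\Lambda:\|f-\ell_k\|_k\le\tfrac16\},\qquad V_k=\{f\in\Lambda:\|f-\ell_k-(t-\theta_k)^2\|_k\le\tfrac16\}.$$

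Let $q_0$ be the power of two in $[mR^3,2mR^3)$, and let $q_k=q_0m^{-3k}$. We use only moduli $q_k\ge2$. A *hash* is a function

$$\chi(x,y,z)=x+\kappa_1y+\kappa_2z\pmod{q_0},$$

with integers $\kappa_1,\kappa_2$. Let $\Lambda_k$ be its kernel modulo $q_k$. This lattice has the basis $(q_k,0,0)$, $(-\kappa_1,1,0)$, $(-\kappa_2,0,1)$.

**Definition 13** *Level $k$ is full if every vector of the reduced basis of $\Lambda$ for $\|\cdot\|_k$ has norm at most $2C$. It is separated if every vector of the reduced basis of $\Lambda_k$ for $\|\cdot\|_k$ has norm greater than $6C$.*

These properties depend on the symbols only through their digits. They have the following consequences.

- At a full level, a volume comparison shows that $\Lambda$ has $O(R^3\delta_k^3)$ points of norm at most $6C$. In particular $R^3\delta_k^3=\Omega(1)$, and so $q_k\ge2$.
- At a separated level, (2) shows that nonzero vectors of $\Lambda_k$ have norm greater than 6. Each cell then has at most one point with a given hash $r$ modulo $q_k$. If this point exists, it is found by rounding the center of the cell to $(r,0,0)+\Lambda_k$ in the reduced basis.

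For each $g$ in the class, fix digits $a_1,a_2,\dots$ such that $|\varphi-\theta_k|\le\delta_k$ for all $k$. The *last level* of $g$ is the largest $l$ such that, for every $k\le l$, level $k$ is full and $\mu\le2\delta_k^2$. It is finite because $\mu>0$. Level 0 qualifies by (2), because the standard basis of $\Lambda$ has norms $O(1/R)$ and $R_0$ is large.

**Lemma 14** *There is a list of $O(b)$ hashes such that, for every $g$ in the class, one of them makes all levels up to the last level of $g$ separated.*

**Proof:** Choose $\kappa_1,\kappa_2$ uniformly. If $w$ is primitive, then $\chi(w)$ is either uniform or always odd. Hence $jw\in\Lambda_k$ with probability at most $2^{\nu(j)}/q_k$, where $2^{\nu(j)}$ is the largest power of two dividing $j$. Also,

$$\sum_{j\le J}2^{\nu(j)}\le J(1+\log_2J).$$

Group the lattice points by rays. At a full level, the expected number of nonzero points of $\Lambda_k$ with norm at most $6C$ is then $O(bR^3\delta_k^3/q_k)=O(b/m)$. There are $O(b)$ levels, so a random hash works for a given $g$ with probability at least $\frac12$. As there are $O(N^3)$ vectors $g$, some list of $O(b)$ hashes works for all of them. ■

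We next show that the digits up to the last level, with a little extra information, determine a safe set containing $g$. A *recipe* consists of

- a digit $a_{l+1}$,
- a power of two $\delta$ with $N^{-O(1)}\le\delta\le2$,
- powers of two $1\le J_i\le N^{O(1)}$ and integers $n_i=O(1)$, for $i=1,2,3$, and
- one of the following rules for computing a number $\theta$ from $a_1,\dots,a_{l+1}$.

The first rule sets $\theta=\theta_{l+1}$. Each other rule selects two vectors of the reduced basis of $\Lambda$ at level $l+1$, and takes a nonzero linear functional $\xi$ vanishing on both. It then selects the smaller or the larger real root of the polynomial $s\mapsto\xi((t-s)^2)$, and rounds it down to a multiple of $\delta$. The rule fails if there is no real root.

There are $mb^{O(1)}$ recipes. If $f_1,f_2,f_3$ is the reduced basis of $\Lambda$ for $\|\cdot\|_{\theta,\delta}$, the recipe yields the progression

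$$\Pi=\Big\{\sum_i(n_iJ_i+j_i)f_i\ :\ j_i\in\{0,\dots,J_i-1\}\Big\}.$$

**Lemma 15** *Let $g$ have last level $l$. Some recipe, applied to the digits $a_1,\dots,a_l$ of $g$, yields a progression that contains $g$ and whose members all satisfy $0\le f\le2g$.*

**Proof:** Take the true digit $a_{l+1}$, and choose $\delta$ with $\delta^2\le\mu<4\delta^2$. We first find a rule for which $|\theta-\varphi|\le3\delta$. If $\mu>2\delta_{l+1}^2$, the first rule will do.

Otherwise level $l+1$ is not full, while $\|g\|_{l+1}\le2$ by Lemma 4. By (2), $g$ has coefficient zero on a basis vector of norm above $2C$. Let $\xi$ vanish on the other two basis vectors, so that

$$c\,\xi((t-\varphi)^2)+\mu\,\xi(1)=0.$$

If $\xi(1)=0$, then $\varphi$ is itself a root. If not, scale so that $\xi(1)=1$. The polynomial in the rule is then monic, and has the value $-\mu/c<0$ at $\varphi$. It therefore has a real root within $\sqrt\mu<2\delta$ of $\varphi$. Rounding adds at most $\delta$.

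Now let $p=(t-\theta)^2+\delta^2$, and use the norm $\|\cdot\|_{\theta,\delta}$. From $|\theta-\varphi|\le3\delta$ we obtain

$$p/19\le g\le23p.$$

Write $g=\sum x_if_i$, so that $|x_i|\,\|f_i\|\le23C$. Let $J_i$ be the largest power of two with $(J_i-1)\|f_i\|\le1/57$. Then $J_i\|f_i\|>1/114$, so $n_i=\lfloor x_i/J_i\rfloor$ is $O(1)$. Also $J_i=O(R)$, since nonzero lattice vectors have norm $\Omega(1/R)$.

The resulting progression contains $g$. Each member satisfies $\|f-g\|\le1/19$, and hence $|f-g|\le g$. ■

### 5.3 The Routing Program

A program is specified by a hash from Lemma 14, a level $l$ with $q_l\ge2$, a recipe, and residues $\rho_1,\dots,\rho_l$ modulo $P$. Every digit guessed at level $k$ must be congruent to $\rho_k$. Note that $l=O(b^{1/5})$.

Symbols are kept in *registers*. A register holds an integer pair $(X,Y)$ and a clock $\tau$, but no digit. It supports three operations.

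- **Open** with a symbol $(a,\alpha,\beta)$. Set $(X,Y)=3P(\alpha,\beta)+P(a^2,-2a)$ and $\tau=P$.
- **Read**, when $\tau<2P$. Guess a digit $a$ and return $(a,\alpha,\beta)$, where
$$3P(\alpha,\beta)=(X,Y)-\tau(a^2,-2a).\tag{4}$$
Then add $(a^2,-2a)$ to $(X,Y)$ and add one to $\tau$.
- **Close.** Perform dummy reads until $\tau=2P$. Then guess a digit $a$, return the triple given by (4), and discard the register.

A run dies if a returned triple is not a symbol, or if it attempts a read when $\tau=2P$. If all guesses equal the opening digit, then every read and the closing return the original symbol.

**Routing Program**

1. Enter from a block $u\in U_0$, and set $r=\chi(u)$.

2. For $k=1,\dots,l$:
   - Guess a symbol $s_k$.
   - Test that level $k-1$ is separated, that $U_{k-1}$ has a point with hash $r$ modulo $q_{k-1}$, and that this point lies in $U_k$.
   - Open register $k$ with $s_k$, forget $s_k$, and reduce $r$ modulo $q_k$.

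3. Test that level $l$ is separated, that the recipe yields a progression $\Pi$, and that every corner $f$ of $\Pi$ satisfies $f\ge0$ and $\|f\|_l\le4$. Add the hash of a guessed member of $\Pi$ to $r$, modulo $q_l$.

4. For $k=l,\dots,1$:
   - Close register $k$, obtaining $\tilde s_k$, and guess a lift of $r$ to a residue modulo $q_{k-1}$.
   - Test that level $k-1$ is separated, that $V_{k-1}$ has a point with hash $r$ modulo $q_{k-1}$, and that this point lies in the cell $V_k$ defined using $\tilde s_k$.
   - Forget $\tilde s_k$.

5. Exit to a block $v\in V_0$ with $\chi(v)=r$.

**Notes:**

**1.** A run dies when a test fails. The tests at stage $k$ of Steps 2 and 4 hold the $k$th symbol explicitly. They read only registers $1,\dots,k-1$.

**2.** In Step 3 the member of $\Pi$ is never stored. We add the hash of $\sum_in_iJ_if_i$, and then guess, for each $i$ and each $2^j<J_i$, whether to add the hash of $2^jf_i$. Each hash is added one binary digit at a time, and that digit is recomputed from the registers. In all, the program evaluates $O(b^2)$ predicates, counting the tests.

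**3.** Each predicate has $O(b)$ input bits, including the fixed parameters. It takes $O(l+1)$ arithmetic operations on numbers of $O(b)$ bits, $O(1)$ basis reductions and at most one square root. Norm comparisons reduce to nonnegativity of quadratics. The running time is thus $b^{6/5}\log^{O(1)}b$. By Theorem 12, work space $b^{3/5}\log^{O(1)}b$ suffices.

**4.** We run this small-space machine within the state of the program. Whenever it needs a bit of a stored symbol, it reads the register and keeps only that bit. On consistent inputs all the predicates together take fewer than $P$ steps, so no clock runs out. On inconsistent inputs, we let the run die if the machine exceeds its space bound.

### 5.4 Analysis

**Theorem 16** *For every fixed $\sigma>0$, every subset of an $N\times N\times N$ cube of blocks has a precedence model of size*

$$N^3\exp\big(O((\log N)^{5/6})\big).$$

*In particular, $B_N$ has a model of size $n^{1+o(1)}$.*

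**Proof:** It suffices to treat the full cube, since unwanted blocks can be declared auxiliary. Take the direct arcs of Section 5.1 and the state graphs of all programs, over all classes, origins and both reflections. Steps 1 and 5 join these graphs to the blocks.

*Size.* A register, with its clock, takes $O(P^3m^3)$ values. While $k$ registers are open, $r$ takes $q_k\le2R^3m^{1-3k}$ values. The factors $m^{3k}$ cancel.

The rest of the state consists of a position in the program, at most one explicit symbol, a guessed bit and a machine configuration. So a program has $R^3m^{O(1)}P^{O(l+1)}$ states. Each state has $m^{O(1)}$ successor states, and there are $O(R^3)$ entry and exit arcs.

For each class there are $O((N/R)^3)$ origins, with $mb^{O(1)}P^{O(b^{1/5})}$ programs at each. The total size is

$$N^3m^{O(1)}P^{O(b^{1/5})}=N^3\exp\big(O(b^{33/40})\big),$$

which is within the stated bound.

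*Every precedence is represented.* Let $v=u+g$, with $g$ in the class. Choose an origin at which the coefficients of $u$ are at most $0.01$ in absolute value, so that $u$ is $(\theta_0,\delta_0)$-small. Use the digits and last level of $g$, the residues of those digits, and the hash and recipe from Lemmas 14 and 15.

We choose symbols so that $u-\ell_k$ is $(\theta_k,\delta_k)$-small for every $k\le l$. If $e=u-\ell_{k-1}$ has this property at level $k-1$, then

$$|e'(\theta_k)|\le1.02\,m\delta_k,\qquad|e(\theta_k)|\le2.01\,m^2\delta_k^2.$$

Let $\beta_k$ be an integer nearest to $e'(\theta_k)/\delta_k$, and let $\alpha_k$ be an integer nearest to $e(\theta_k)/\delta_k^2-\beta_ka_k$. These lie in the allowed ranges and give the property at level $k$.

By Lemma 4, $u\in U_k$ and $v\in V_k$ for all $k\le l$, and $\|g\|_l\le2$. By Lemma 15 the test in Step 3 succeeds. The run that always guesses the true digits, chooses $g\in\Pi$, and lifts $r$ according to $\chi(v)$ therefore exits at $v$.

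*Every path is valid.* Consider any complete run from $u$ to $v$. Call a register *consistent* if all digits guessed for it, from opening to closing, are equal.

Suppose that registers $1,\dots,k-1$ are consistent. By Note 1, the tests at stages $1,\dots,k$ of Steps 2 and 4 are evaluated correctly. Working forward from Step 1, uniqueness at separated levels shows that the point found in each of these tests of Step 2 is $u$. Working backward from Step 5, the point found in each of these tests of Step 4 is $v$. Hence

$$u\in U_k\ \text{ for }s_1,\dots,s_{k-1},s_k,\qquad v\in V_k\ \text{ for }s_1,\dots,s_{k-1},\tilde s_k.\tag{5}$$

If all registers are consistent, then $u\in U_l$ and $v\in V_l$ for the same symbols, so $\|v-u\|_l\le4/3$. Step 3 was also executed correctly. It supplies $f\ge0$ with $\|f\|_l\le4$ and $v-u-f\in\Lambda_l$. This difference has norm less than 6, and level $l$ is separated. Therefore $v-u=f\ge0$.

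Otherwise, let $k$ be the least index of an inconsistent register. Let $a^0$ be its opening digit, $a^1,\dots,a^P$ the digits guessed in its reads, and $\tilde a=a^{P+1}$ its closing digit. Give the first and last of these weight $\omega_i=\frac13$, and the others weight $\frac1{3P}$. By (4),

$$(\tilde\alpha_k,\tilde\beta_k)+(\tilde a^2,-2\tilde a)=(\alpha_k,\beta_k)+\sum_i\omega_i\big((a^i)^2,-2a^i\big).\tag{6}$$

Put $\theta^i=\theta_{k-1}+a^i\delta_k$. In (3), the pair $((a^i)^2,-2a^i)$ represents the linear function $(t-\theta^i)^2-(t-\theta_{k-1})^2$. The weights sum to one, so (6) says that the centers of the two cells in (5) differ by $\sum_i\omega_i(t-\theta^i)^2$. Thus

$$v-u=\sum_i\omega_i(t-\theta^i)^2+\tilde e-e,$$

where $e$ and $\tilde e$ satisfy the norm bounds of Lemma 5 with $\delta=\delta_k$.

Two of the digits are distinct and congruent modulo $P$. So two of the $\theta^i$ differ by at least $P\delta_k$, which exceeds $200\sqrt{3P}\,\delta_k$ for large $N$. Lemma 5 gives $v\ge u$, whatever the run did at deeper levels.

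Every path between blocks is a concatenation of complete runs and direct arcs, so the graph is a precedence model. ■

By Lemma 2, the scheduling problem on $B_N$ with $T$ periods and an exact circular slope is an instance of PCPSP with $Tn^{1+o(1)}$ precedence constraints and the original side constraints. The algor'ithm of [BZ15] applies to it as it stands.

The theorem also improves on approximate models. A pattern of $k$ arcs per block generates a cone with at most $k$ extreme rays. It therefore needs $k=\Omega(\epsilon^{-1/2})$ to approximate a circular cone within a factor $1+\epsilon$.

**Corollary 17** *Fix $\sigma>0$ and let $0<\epsilon\le\frac12$. There is a graph on $B_N$ and auxiliary nodes, with*

$$n\exp\big(O((\log(1/\epsilon))^{5/6})\big)$$

*arcs, in which block $u$ reaches block $v$ if $v-u\in K_{(1+\epsilon)\sigma}$, and only if $v-u\in K_\sigma$.*

**Proof:** Let $H$ be a large constant multiple of $1/\epsilon$. If $H\ge N$, apply Theorem 16. Otherwise cover $B_N$ by $O(n/H^3)$ cubes of side $O(H)$, so that every comparable pair of height difference at most $H+1$ lies in one cube. Apply Theorem 16 in each cube.

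Let $v-u\in K_{(1+\epsilon)\sigma}$ have height greater than $H$. Cut the segment from $u$ to $v$ into equal pieces of height between $H/2$ and $H$. Each piece has $z-\sigma\sqrt{x^2+y^2}\ge\epsilon H/4$, so it remains in $K_\sigma$ when the cut points are rounded to the lattice. The rounded points lie between $u$ and $v$ in the order, and hence belong to $B_N$. ■

## 6 Further Work

At 45°, the least size of an exact model lies between $n\log n$ and $n\exp(O((\log n)^{5/6}))$. We do not know whether a polylogarithmic number of arcs per block is enough.

Our lower bounds are proved for 45° and for systems of precedence constraints. They do not apply to general linear formulations. The best size at a fixed depth for an arbitrary slope also remains open, since the construction of Section 4 depends on arithmetic symmetries and that of Section 5 has very long paths.

Finally, the constants in both constructions are large, and we have not studied the effect of auxiliary jobs on the number of iterations of the Bienstock–Zuckerberg algorithm. It would be useful to know whether a single round of sharing, designed for a specific precedence pattern, pays off on block models of realistic size.
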